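\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ones}{\mathbf{1}\mathbf{1}^\top}

\title{Stratified Example Selection Without Knowing the Kernel:\\ Dimension-Free Guarantees and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choice of which $B$ queries to annotate for a few-shot example bank can be posed as maximizing a heteroscedastic Gaussian process information gain under a matroid constraint. \citet{pourhabib2026} showed that greedy selection attains half the optimum when the kernel is correct, and loses an additive term when it is not. That term grows with the embedding dimension and makes the bound vacuous in the intended application. We give multiplicative guarantees that depend on neither the dimension nor the size of the pool. If a Mat\'ern-$\nu$ length scale is wrong by a factor $R$, the same greedy rule attains a $1/(1+R^{2\nu})$ fraction of the true optimum. If the length scale is entirely unknown, a randomized threshold rule attains $1/(\log B-\log\log B+O(1))$, and the denominator is optimal up to an additive $1+\epsilon$. If all we know is that the kernel is a scale mixture of Gaussians, a deterministic algorithm returns one feasible set that attains $\Omega(\log\log B/\log^2B)$ of the optimum for every such unit-variance kernel at once, provided the signal-to-noise ratio is polynomially bounded. No design, randomized or computationally unbounded, achieves a better order.
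\end{abstract}

\section{Introduction}

A retrieval-based text-to-SQL system draws its demonstrations from a bank of questions whose SQL was written by experts. The experts can handle only a small part of the available questions, so someone has to decide which part. \citet{pourhabib2026} models correctness as a Gaussian process (GP) over the query embeddings, allows each query its own noise level, and maximizes information gain subject to taking at most one query per semantic stratum. The proposed algorithm, SHARP, is greedy selection under a surrogate kernel. The selection is made before most labels exist, so the surrogate is largely a guess. This paper asks how much of the optimal information can be secured when the guess is wrong, or when no guess is made.

The existing answer is Theorem~3 of that paper. It bounds the true information gain of SHARP below by $\frac12(\OPT-B\eta)$, where $\eta$ measures the mismatch between two spectral densities. As the paper itself reports, the bound is uninformative in every configuration examined. A length scale that is off by a factor of two gives $B\eta=53.7$ nats in dimension $30$, while the objective is below $9$ nats.

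Three obstacles stand in the way of a better answer. First, spectral densities at two length scales differ by a factor exponential in the dimension, so a dimension-free bound needs another way to compare kernels. Second, the loss is not wholly an artifact of the analysis: we show that SHARP can collect as little as $O(\log B/B)$ of the optimum. Third, the plausible kernels form an infinite-dimensional family, and we cannot reserve part of the budget for each member.

We meet the first obstacle by comparing kernels up to a Hadamard product with a correlation matrix. We meet the second by fixing a target gain and choosing the query that reaches it at the longest length scale. We meet the third with a determinant inequality that reduces any isotropic kernel to logarithmically many squared-exponential kernels. Table~\ref{tab:summary} lists the resulting guarantees. Our main results are Theorems~\ref{thm:scale} and~\ref{thm:all}, which remove the mismatch assumption and determine what its removal costs.

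\begin{table}[H]
\centering\small
\caption{Fraction of the true optimum that can be guaranteed. Here $y_B=\log B-\log\log B+O(1)$ solves $ye^y=(B-1)/e$. The last row assumes a peak signal-to-noise ratio between $1$ and $B^{O(1)}$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
\textbf{Uncertainty about the kernel} & \textbf{Guarantee} & \textbf{Limit} & \textbf{Limit applies to}\\
\midrule
Exponential, scale off by a factor $R$ & $1/(1+R)$ & $1/R$ & SHARP\\
Mat\'ern, scale unknown & $1/(2+y_B+\epsilon)$ & $1/(1+y_B)$ & every design\\
Any isotropic kernel & $\Omega(\log\log B/\log^2B)$ & $O(\log\log B/\log^2B)$ & every design\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

\subsection{Heteroscedastic Information Gain}

The pool $\mathcal C$ is a finite set of queries embedded in $\mathbb R^d$. Query $x$ has noise variance $\sigma^2(x)>0$ and precision $w_x=1/\sigma^2(x)$. We write $\Lambda$ for the diagonal matrix of noise variances and $\rho=\max_xw_x$ for the peak signal-to-noise ratio. The feasible selections $\mathcal I$ are the independent sets of a matroid of rank $B\ge2$ in which every single query is independent. The truncated partition matroid of \citet{pourhabib2026} is one example. A query $x\notin S$ is \emph{feasible at} $S$ if $S\cup\{x\}\in\mathcal I$.

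For a positive semidefinite kernel matrix $K$ on the pool, the objective and its optimum are
\[
F_K(S)=\tfrac12\log\det(I+\Lambda_S^{-1}K_{SS}),\qquad \OPT_K=\max_{S\in\mathcal I}F_K(S).
\]
Logarithms are natural unless a base is shown. With $h(z)=\frac12\log(1+z)$, the gain from adding $x\notin S$ is $h(s_K(x\mid S))$, where the \emph{score} is
\[
s_K(x\mid S)=w_x\big(K_{xx}-K_{xS}(K_{SS}+\Lambda_S)^{-1}K_{Sx}\big).
\]
SHARP starts from the empty set and, $B$ times, adds the feasible query with the largest score under a surrogate $\Phi$. We denote the true kernel by $K^*$.

\subsection{Isotropic Kernels}

Let $G_t(x,x')=\exp(-t\|x-x'\|^2)$ for $t\ge0$. In this paper an \emph{isotropic kernel} is a mixture
\[
K=\int G_t\,d\mu(t),\qquad \mu\text{ a probability measure on }[0,\infty).
\]
By \citet{schoenberg1938}, these are exactly the continuous unit-variance functions of Euclidean distance that are positive definite in every dimension. The class contains the Mat\'ern, squared-exponential, rational quadratic and powered exponential kernels, with all their parameter values and convex combinations. Under each of them the best single query is worth $v=h(\rho)$, and $v\le\OPT_K\le Bv$.

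We write $M_\ell$ for the Mat\'ern kernel with fixed smoothness $\nu>0$ and length scale $\ell$. A \emph{scale family} is either $K_t=M_{1/\sqrt t}$ or $K_t=G_t$, indexed by $t>0$. In both cases a larger $t$ means a shorter length scale. Proofs are collected in Appendix~\ref{app:proofs}.

\section{The Threshold Algorithms}

\subsection{Comparing Scores Across Kernels}

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. We use $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite order.

\begin{lemma}[Score Comparison]\label{lem:compare}
Let $C$ be a correlation matrix and $0<\lambda\le1$. If $K'\succeq\lambda\,K\circ C$, then $s_{K'}(x\mid S)\ge\lambda s_K(x\mid S)$ for all $S$ and $x\notin S$. Consequently $F_{K'}(S)\ge\lambda F_K(S)$.
\end{lemma}

\begin{lemma}[Changing a Mat\'ern Length Scale]\label{lem:matern}
For $R\ge1$, we have $M_{\ell/R}\preceq R^{2\nu}M_\ell$, and $M_{\ell/R}=M_\ell\circ C$ for some correlation matrix $C$.
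\end{lemma}

Neither lemma involves $d$. Since also $G_{t'}=G_t\circ G_{t'-t}$ for $t'\ge t$, every score is non-decreasing in $t$ along a scale family. The same holds if the whole family is multiplied by a positive constant.

\subsection{Selection by Thresholds}

Fix a finite grid $\cT$ of scales, such a family $(K_t)_{t\in\cT}$, and a target score $\theta$. The step $\textsc{Threshold}(S,(K_t),\theta)$ finds the smallest $t\in\cT$ at which some feasible query has $s_{K_t}(x\mid S)\ge\theta$, and returns such a query. If there is no such $t$, it returns any feasible query. Monotonicity in $t$ gives the property we need:
\begin{equation}\label{eq:threshold}
\parbox{0.85\textwidth}{for every $t\in\cT$, if some feasible query has score at least $\theta$ under $K_t$, then so does the query returned.}
\end{equation}
One query thus serves all length scales at a given target, and it remains to spread the budget over targets. Algorithm~\ref{alg:random} does this at random. Algorithm~\ref{alg:sweep} cycles through targets and also through amplitudes, because the true kernel may put only a small part of its variance at short scales.

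\begin{algorithm}[H]
\caption{Random thresholds, for an unknown length scale}\label{alg:random}
\begin{algorithmic}[1]
\Require Scale family $(K_t)_{t\in\cT}$; the positive solution $y_B$ of $ye^y=(B-1)/e$.
\State $S\gets\{x_1\}$, where $x_1$ has precision $\rho$
\While{$|S|<B$}
\State Draw $U$ uniformly from $[0,1+y_B]$ and define $\theta$ by $h(\theta)=ve^{-U}$
\State Add $\textsc{Threshold}(S,(K_t),\theta)$ to $S$
\EndWhile
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Threshold sweeps, for an unknown isotropic kernel}\label{alg:sweep}
\begin{algorithmic}[1]
\State $n\gets\lceil\log_2(B(1+\rho))\rceil$,\quad $m\gets\lfloor\log_2n\rfloor$,\quad $\beta\gets\lceil n/m\rceil$,\quad $L\gets\beta n$
\State $S\gets\{x_1\}$, where $x_1$ has precision $\rho$
\Loop \Comment{One pass is a \emph{sweep} of $L$ steps}
\For{$b=0,\dots,\beta-1$ and $q=1,\dots,n$}
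\State Add $\textsc{Threshold}\big(S,(2^{-bm}G_t)_{t\in\cT},\rho2^{-q}\big)$ to $S$
\State \textbf{if} $|S|=B$ \textbf{then return} $S$
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

The grid can be made fine enough that it costs almost nothing. Let $r_{\min}$ and $r_{\max}$ be the smallest and largest nonzero distances in the pool. (If there are none, all isotropic kernels agree on the pool and one grid point suffices.)

\begin{lemma}[Discretization]\label{lem:grid}
For a scale family and $0<\epsilon\le1$, there is an explicit geometric grid $\cT_\epsilon$ with
\[
\log|\cT_\epsilon|=O\big(\log(B(1+\rho)/\epsilon)+\log\log(2+r_{\max}/r_{\min})\big)
\]
and the following property. For every member $K$ of the family there is a member $K'$ on the grid with $|F_K(S)-F_{K'}(S)|\le\epsilon v$ whenever $|S|\le B$. For the family $(G_t)$, the same holds for every isotropic $K$, with $K'$ a mixture supported on the grid. The implied constant depends only on $\nu$.
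\end{lemma}

By monotonicity, \textsc{Threshold} can locate its scale by bisection. Each probe takes $O(|\mathcal C|B^2)$ arithmetic operations and kernel evaluations, so a step costs $O(\log|\cT|)$ steps of SHARP.

\section{Theoretical Results}

We begin with SHARP itself. We then give up knowledge of the length scale, and finally knowledge of the shape of the kernel.

\subsection{Theoretical Guarantees: A Misspecified Surrogate}

\begin{assumption}[Mismatch up to Hadamard Factors]\label{ass:mismatch}
There are $\kappa_1,\kappa_2\ge1$ and correlation matrices $C_1,C_2$ with $\Phi\circ C_1\preceq\kappa_1K^*$ and $K^*\circ C_2\preceq\kappa_2\Phi$. Put $\kappa=\kappa_1\kappa_2$.
\end{assumption}

A bounded spectral ratio $c_1\le\hat\Phi/\hat K^*\le c_2$, with $c_1\le1\le c_2$, is the special case $C_1=C_2=\ones$ and $\kappa=c_2/c_1$. The freedom to choose $C_1$ and $C_2$ is what removes the dimension.

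\begin{theorem}[Dimension-Free Guarantee for SHARP]\label{thm:sharp}
Under Assumption~\ref{ass:mismatch}, the output $S$ of SHARP satisfies
\[
F_{K^*}(S)\ \ge\ \max\Big\{\frac{\OPT_{K^*}}{1+\kappa},\ \frac12\Big(\OPT_{K^*}-\frac B2\log\kappa\Big)\Big\}.
\]
If $\Phi$ and $K^*$ are Mat\'ern-$\nu$ kernels whose length scales differ by a factor $R\ge1$, in either direction, the bound holds with $\kappa=R^{2\nu}$.
\end{theorem}

\paragraph{Numerical comparison.} For two exponential kernels the spectral ratio is $c_2/c_1=R^{d+1}$, whereas $\kappa=R$. In the configuration of \citet{pourhabib2026}, with $d=30$, $B=5$ and $R=2$, the additive loss falls from $53.7$ to $1.73$ nats, and SHARP is guaranteed a third of the true optimum. Lemma~\ref{lem:compare} holds for any conditioning set, so the theorem also applies to later batches that condition on examples already labeled.

\begin{remark}[Rougher surrogates]
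Theorem~3 of \citet{pourhabib2026} also permits a residual. Its Lemma~3(i) gives $c_1s_{K^*}\le s_\Phi\le c_2(s_{K^*}+\zeta)$, with $\zeta=\rho\bar R_s$ in the notation of that paper. Using these inequalities in our proof, together with $1+\kappa(z+\zeta)\le\kappa(1+\zeta)(1+z)$ for $\kappa=c_2/c_1$, gives a per-step loss of $\frac12\log(\kappa(1+\zeta))$. This is at most the earlier $\eta=\frac12\log\kappa-\frac12\log(1-c_2\zeta)$, and it does not require $c_2\zeta<1$.
\end{remark}

For SHARP there is little more to be had.

\begin{proposition}[Limits of a Fixed Surrogate]\label{prop:fixed}
Let $\Phi$ be the exponential kernel with unit length scale. As $B\to\infty$, there are partition instances with $\rho=1$ on which $F_{K^*}(S)/\OPT_{K^*}$ for the output of SHARP is at most:
\begin{enumerate}
\item[(i)] $1/R+o(1)$, if $K^*$ is exponential with a fixed length scale $R\ge1$;
\item[(ii)] $O(\log B/\sqrt B)$, if $K^*$ is a fixed Mat\'ern kernel with $\nu>1$;
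\item[(iii)] $O(\log B/B)$, if $K^*$ is exponential with length scale $B$.
\end{enumerate}
\end{proposition}

Part (ii) covers the Mat\'ern-$3/2$ and Mat\'ern-$5/2$ truths examined in the earlier paper. In those cases no analysis can give SHARP a constant ratio, and a different algorithm is needed.

\subsection{Theoretical Guarantees: An Unknown Length Scale}

\begin{theorem}[The Cost of an Unknown Length Scale]\label{thm:scale}
Fix a scale family $(K_t)$ and $B\ge2$.
\begin{enumerate}
\item[(a)] For $0<\epsilon\le1$, Algorithm~\ref{alg:random} with the grid $\cT_{\epsilon/(3+y_B)}$ satisfies, on every instance,
\[
\E F_{K_t}(S)\ \ge\ \frac{\OPT_{K_t}}{2+y_B+\epsilon}\qquad\text{for all }t>0.
\]
\item[(b)] For every $\alpha>1/(1+y_B)$, there is a partition instance of rank $B$ on which no distribution over $\mathcal I$ satisfies $\E F_{K_t}(S)\ge\alpha\OPT_{K_t}$ for all $t>0$.
\end{enumerate}
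\end{theorem}

In other words, the best possible approximation factor lies between $1+y_B$ and $2+y_B$. Part (a) is uniform in the dimension, the noise levels and the smoothness. Part (b) allows unlimited computation. At $B=5$ we have $y_B<0.72$, so for small $\epsilon$ Algorithm~\ref{alg:random} collects in expectation more than $36\%$ of the optimum, whatever the length scale.

\subsection{Theoretical Guarantees: An Unknown Isotropic Kernel}

To pass from one scale to a mixture of scales, we must bound the information in the mixture from above. Concavity of $\log\det$ only bounds it from below. The next lemma supplies the missing direction, with no loss in the constant.

\begin{lemma}[A Mixture Is No More Informative than Its Shortest Scale]\label{lem:mixture}
If $K=\int G_t\,d\mu(t)$ for a probability measure $\mu$ on $[0,T]$, then $F_{aK}(S)\le F_{aG_T}(S)$ for every $a>0$ and every $S$.
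\end{lemma}

\begin{theorem}[One Design for All Isotropic Kernels]\label{thm:all}
Let $n=\lceil\log_2(B(1+\rho))\rceil$ and $L=n\lceil n/\lfloor\log_2n\rfloor\rceil$.
\begin{enumerate}
\item[(a)] On every instance, Algorithm~\ref{alg:sweep} with the grid $\cT_{1/5}$ returns a set $S\in\mathcal I$ with
\[
F_K(S)\ \ge\ \frac{\OPT_K}{5L}\qquad\text{simultaneously for all isotropic kernels }K.
\]
\item[(b)] If $\rho\ge1$ and $B\ge n^{10}$, there is a partition instance of rank $B$ and peak precision $\rho$ on which every distribution over $\mathcal I$ has, for some isotropic $K$,
\[
\E F_K(S)\ \le\ O\Big(\frac{\log n}{n\log B}\Big)\OPT_K .
\]
\end{enumerate}
In particular, for $1\le\rho\le B^{O(1)}$ the best possible ratio is $\Theta(\log\log B/\log^2B)$.
\end{theorem}

One logarithm pays for the unknown size of the marginal gains, as in Theorem~\ref{thm:scale}. The other pays for the unknown share of the variance at short scales. The factor $\log\log B$ is recovered because one amplitude in the algorithm can serve $m$ consecutive dyadic amplitudes of the truth.

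\begin{remark}[Keeping a trusted surrogate]
Run the $(1-1/e)$-approximation of \citet{calinescu2011} on $\Phi$ with probability $4/5$, and Algorithm~\ref{alg:sweep} otherwise. The expected ratio exceeds $1/2$ if $\Phi=K^*$, and it is at least $1/(25L)$ for every isotropic $K^*$.
\end{remark}

\paragraph{Relation to earlier work.} The closest result is Theorem~3 of \citet{pourhabib2026}, discussed above. For a known kernel, the ratios $1/2$ and $1-1/e$ are due to \citet{fisher1978} and \citet{calinescu2011}, and the subdeterminant algorithm of \citet{bansal2026} gives an additive $O(B)$ error under a partition matroid. Robust submodular maximization treats a finite list of objectives, either by enlarging the budget \citep{krause2008,torrico2017} or by randomizing \citep{chen2017}. Those methods compete with the best compromise among the objectives. Our benchmark is the optimum of a designer who is told the kernel, and we keep the original constraint. \citet{avron2019} give a kernel-independent sampling scheme for a different task, signal reconstruction on an interval.

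Several ingredients are borrowed. (i)~Lemma~\ref{lem:compare} uses the argument behind the inequality of \citet{oppenheim1930}. (ii)~The first half of Lemma~\ref{lem:matern} is known from the study of Mat\'ern range parameters \citep{kaufman2013}, and the second half follows from \citet{halgreen1979}. (iii)~The exchange argument for approximate greedy steps is standard \citep{fisher1978,calinescu2011}. (iv)~Random thresholds, and the constant $1+y_B$, occur in online search and one-way trading \citep{elyaniv2001}. Round-robin greedy selection for several submodular objectives appears in \citet{amanatidis2025}. (v)~Lemma~\ref{lem:mixture} combines an inequality of \citet{choi1974} with a Hadamard square root, a device that \citet{gomi2025} use to bound the magnitude of a metric space. The contribution here is the threshold step over scales, the reduction for mixtures, and the matching upper and lower bounds that follow.

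\paragraph{Scope of the argument.} We do not improve the best ratio for a known kernel. Theorems~\ref{thm:scale} and~\ref{thm:all} assume known noise levels and unit prior variance, and they concern a bank built from an empty start. Their negative parts use pools whose dimension grows with $B$, and Theorem~\ref{thm:scale}(b) uses very small noise variances. Theorem~\ref{thm:all} matters for large banks; at $B=5$ its constant is weaker than the trivial $1/B$. We report no experiments and make no claim about downstream SQL accuracy.

\section{Conclusion}

The dimension in the earlier misspecification bound can be removed, and the bound can be made multiplicative. What remains is a dependence on the budget that no design avoids: a factor of about $\log B$ for an unknown length scale, and of order $\log^2B/\log\log B$ for an unknown isotropic kernel. Threshold rules attain both at a logarithmic multiple of the cost of greedy selection. We leave open the exact order for homoscedastic noise and for superpolynomial signal-to-noise ratios.

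\appendix
\section{Mathematical Background}

\subsection{Log-Determinants}

Concavity gives $h(\lambda z)\ge\lambda h(z)$ for $0\le\lambda\le1$. Also $z/(2(1+z))\le h(z)\le z/2$. Factor $K_{xx'}=\phi_x^\top\phi_{x'}$ and put $X_S=\sum_{x\in S}w_x\phi_x\phi_x^\top$. Then
\[
F_K(S)=\tfrac12\log\det(I+X_S),\qquad s_K(x\mid S)=w_x\phi_x^\top(I+X_S)^{-1}\phi_x .
\]
Scores are therefore at most $w_xK_{xx}$ and non-increasing in $S$. Hence $F_K$ is monotone and submodular, and in particular subadditive over sets. It is also monotone in $K$ under $\preceq$, and
\begin{equation}\label{eq:subadd}
F_{K+K'}(S)\le F_K(S)+F_{K'}(S).
\end{equation}
Indeed, for $X,Y\succeq0$ we have $\det(I+X+Y)=\det(I+X)\det(I+Y^{1/2}(I+X)^{-1}Y^{1/2})$, and the last factor is at most $\det(I+Y)$.

For any sets $O,S$ and any $0<\lambda\le1$,
\begin{equation}\label{eq:dual}
F_{\lambda K}(O)\le F_K(S)+\sum_{o\in O\setminus S}h\big(\lambda s_K(o\mid S)\big).
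\end{equation}
To see this, note that $\lambda X_O\preceq X_S+\lambda X_{O\setminus S}$. Add the rank-one terms of $\lambda X_{O\setminus S}$ to $I+X_S$ one at a time. The term for $o$ multiplies the determinant by at most $1+\lambda s_K(o\mid S)$.

\subsection{Matroid Exchange}\label{app:exchange}

Let $S=\{x_1,\dots,x_B\}$ be a basis in order of selection, and let $S_j=\{x_1,\dots,x_j\}$. Any basis $O$ can be listed as $o_1,\dots,o_B$ so that $o_j$ is feasible at $S_{j-1}$. Choose $o_B,o_{B-1},\dots$ in that order: when $j$ elements of $O$ remain, the exchange axiom provides one that extends $S_{j-1}$. The element $o_j$ is then feasible at every step up to and including step $j$. Taking $O$ to be an optimal basis and $\lambda=1$ in \eqref{eq:dual} gives
\begin{equation}\label{eq:exchange}
\OPT_K\le F_K(S)+\sum_{j=1}^Bh\big(s_K(o_j\mid S_{j-1})\big).
\end{equation}

\subsection{Mat\'ern Kernels as Mixtures}

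Let $Z_\ell$ have the gamma law with shape $\nu$ and rate $2\nu/\ell^2$, and put $T_\ell=1/(4Z_\ell)$. The standard integral formula for the modified Bessel function gives $M_\ell=\E\,G_{T_\ell}$. We use the fact that reciprocal gamma laws are self-decomposable \citep{halgreen1979}: for every $R\ge1$, the variable $R^2T_\ell$ has the law of $T_\ell+T'$ for some $T'$ independent of $T_\ell$. Here $T'\ge0$, because $T_\ell$ and $R^2T_\ell$ both have support $[0,\infty)$.

\section{Proofs of Main Results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Restrict all matrices to $S\cup\{x\}$. Let $D$ be diagonal, with the noise variances on $S$ and zero at $x$. By the Schur complement criterion, $p=s_K(x\mid S)/w_x$ is the largest number for which
\[
K+D-p\,\mathbf e_x\mathbf e_x^\top\succeq0 .
\]
An entrywise product with $C$ preserves positive semidefiniteness and fixes diagonal matrices. Thus $K\circ C+D-p\,\mathbf e_x\mathbf e_x^\top\succeq0$. Multiply by $\lambda$, and add the positive semidefinite matrices $K'-\lambda K\circ C$ and $(1-\lambda)D$. This gives $K'+D-\lambda p\,\mathbf e_x\mathbf e_x^\top\succeq0$, which proves the score inequality. For the second claim, sum $h(\lambda z)\ge\lambda h(z)$ over the successive gains of $S$.
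\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matern}]
The ratio of the density of $Z_{\ell/R}$ to that of $Z_\ell$ at $z$ is $R^{2\nu}\exp(-2\nu(R^2-1)z/\ell^2)\le R^{2\nu}$. Hence $R^{2\nu}M_\ell-M_{\ell/R}$ is a nonnegative mixture of positive semidefinite matrices. Next, $T_{\ell/R}$ has the law of $R^2T_\ell$, so $M_{\ell/R}=\E\,G_{T_\ell+T'}=M_\ell\circ\E\,G_{T'}$. The last factor is a correlation matrix.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Put $\xi=\epsilon/(B^2(1+\rho))$. Suppose first that $K$ and $K'$ differ by at most $\xi$ in each entry. Along the segment between them, the derivative of $F$ at a kernel $\tilde K$ is $\frac12\tr[(\Lambda_S+\tilde K_{SS})^{-1}(K'-K)_{SS}]$. The inverse has norm at most $\rho$, so its entries are at most $\rho$ in absolute value. Thus
\[
|F_K(S)-F_{K'}(S)|\le\rho B^2\xi/2\le\epsilon v .
\]

Write $K_t(x,x')=\varphi(\sqrt t\,\|x-x'\|)$, where $\varphi(r)=\E e^{-Tr^2}$ for a positive random variable $T$. Since $ze^{-z}\le1$, each entry of $K_t$ is $1$-Lipschitz in $\log t$. Choose $t_-\le t_+$ with $\varphi(\sqrt{t_-}\,r_{\max})\ge1-\xi$ and $\varphi(\sqrt{t_+}\,r_{\min})\le\xi$. Let $\cT_\epsilon$ start at $t_-$ and grow by factors $e^\xi$ until it passes $t_+$. Every $K_t$, including $G_0$, is then entrywise within $\xi$ of a grid member. For a mixture, move each $t$ to its grid point.

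Finally, $1-\varphi(r)$ and $\varphi(1/r)$ vanish at least polynomially as $r\to0$. We can therefore take $\log(t_+/t_-)=O(\log(r_{\max}/(\xi r_{\min})))$, which gives the size bound.
\end{proof}

We use this lemma as follows. Both algorithms begin with a query of precision $\rho$, so $F_K(S)\ge v$ always. If $\OPT_{K'}\le c\,\E F_{K'}(S)$ for all grid kernels $K'$, then
\begin{equation}\label{eq:transfer}
\OPT_K\le c\,\E F_K(S)+(c+1)\epsilon v\le\big(c+(c+1)\epsilon\big)\E F_K(S).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:compare} and the greedy choice, with all scores conditioned on $S_{j-1}$,
\[
s_{K^*}(o_j)\le\kappa_2s_\Phi(o_j)\le\kappa_2s_\Phi(x_j)\le\kappa s_{K^*}(x_j).
\]
Insert this in \eqref{eq:exchange}. We have $h(\kappa z)\le\kappa h(z)$ and $h(\kappa z)\le h(z)+\frac12\log\kappa$, and the true gains of the $x_j$ sum to $F_{K^*}(S)$. This proves both bounds. In the Mat\'ern case, Lemma~\ref{lem:matern} gives Assumption~\ref{ass:mismatch} with one of $\kappa_1,\kappa_2$ equal to $1$ and the other equal to $R^{2\nu}$.
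\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Fix $r>0$, and let $g=1-e^{-r}$ and $w=(1-1/B)g$. For $k=1,\dots,B$, stratum $k$ contains a near query at $r\mathbf e_k/\sqrt2$ with precision $1$, and a far query at $D\mathbf e_k$ with precision $w$.

On the near queries, $\Phi=(1-g)\ones+gI\succeq gI$. By Lemma~\ref{lem:compare}, a near query has score at least $g$ given other near queries. A far query has score at most $w<g$. So SHARP selects all the near queries.

Let $1-g^*$ be the true correlation at distance $r$. By \eqref{eq:subadd}, $F_{K^*}(S)\le h(B)+Bg^*/2$. As $D\to\infty$, the value of the far queries tends to $Bh(w)$. For large $D$ the ratio is therefore at most
\[
(1+1/B)\,\frac{\log(1+B)+Bg^*}{B\log(1+w)} .
\]
For (i) and (ii) take $r=B^{-1/2}$, so that $w\sim r$. In (i), $g^*\sim r/R$. In (ii), $g^*\le r^2\,\E T_\ell=O(1/B)$, since $\E T_\ell<\infty$ for $\nu>1$. For (iii) take $r=1$, so that $g^*\le1/B$.
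\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Write $y=y_B$ and $N=B-1$, so that $Ne^{-1-y}=y$.

\emph{Part (a).} Let $K=K_t$ with $t$ on the grid. Let $D_j\le v$ be the largest $K$-gain of a query feasible at $S_{j-1}$, and let $g_j$ be the $K$-gain of $x_j$. For $j\ge2$, the target gain $z=h(\theta)$ is independent of $S_{j-1}$ and has density $1/((1+y)z)$ on $[ve^{-1-y},v]$. By \eqref{eq:threshold}, $g_j\ge z$ whenever $z\le D_j$. Hence
\[
\E[g_j\mid S_{j-1}]\ge\frac{D_j-ve^{-1-y}}{1+y}.
\]
Equation~\eqref{eq:exchange} gives $\OPT_K\le F_K(S)+v+\sum_{j\ge2}D_j$ for every outcome. Also $\sum_{j\ge2}g_j=F_K(S)-v$. Taking expectations,
\[
\OPT_K\le\E F_K(S)+v+Nve^{-1-y}+(1+y)\big(\E F_K(S)-v\big)=(2+y)\,\E F_K(S).
\]
Equation~\eqref{eq:transfer} extends the bound to all $t$.

\emph{Part (b): the instance.} Let $c_0=e^{-1-y}=y/N$. For an integer $J\ge1$, put $\omega=c_0^{-1/J}$ and $c_i=c_0\omega^i$ for $0\le i\le J$. Take large parameters $u$ and $P$. For $k=1,\dots,B$, stratum $k$ contains one query of each \emph{level} $c_i$, located at $u^{-2i}\mathbf e_k$ and with precision $e^{2Pc_i}$. Write $c(x)$ for the level of $x$.

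Consider the length scale $u^{-2j-1}$, for $0\le j\le J$. A query of level at most $c_j$ is at distance at least $u^{-2j}/2$ from every other query. Queries of higher level are within $2u^{-2j-2}$ of each other. As $u\to\infty$, the former become independent of all other queries and the latter become perfectly correlated. Letting $P\to\infty$ afterwards, the objective divided by $P$ tends to
\[
\bar F_j(S)=\sum_{x\in S:\,c(x)\le c_j}c(x)+\max_{x\in S:\,c(x)>c_j}c(x),
\]
where an empty maximum is zero. One query of level $1$ and $N$ queries of level $c_j$ show that $\max_{\mathcal I}\bar F_j\ge1+Nc_j$.

\emph{Part (b): the bound.} Suppose that ratio $\alpha$ is achievable on all these instances. The finite family $\mathcal I$ does not depend on $u$ or $P$. By compactness, some distribution on $\mathcal I$ satisfies $\E\bar F_j(S)\ge\alpha(1+Nc_j)$ for every $j$.

Remove a query of highest level from $S$, and let $\chi$ be the expected counting measure of the remaining levels. Its mass is at most $N$, and $\E\bar F_j(S)\le1+\int_{[c_0,c_j]}z\,d\chi(z)$. Rounding $c$ down to the nearest level gives
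\[
1+\int_{[c_0,c]}z\,d\chi(z)\ge\frac\alpha\omega(1+Nc)\qquad\text{for all }c\in[c_0,1].
\]
Integrate against the measure $\pi$ that has density $c^{-2}$ on $[c_0,1]$ and a unit atom at $1$. It satisfies $\pi([z,1])=1/z$ and $\int c\,d\pi=1+\log(1/c_0)=2+y$. Therefore
\[
\frac Ny+N\ge\frac\alpha\omega\Big(\frac Ny+N(2+y)\Big),
\]
which says that $\alpha\le\omega/(1+y)$. Let $J\to\infty$, so that $\omega\to1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Restrict all matrices to $S$ and put $V_t=\Lambda+aG_t\succ0$. Fix $t\le T$, and let $H=G_{(T-t)/2}$ and $U=V_t\circ H$. Since $H$ has unit diagonal, $U=V_{(T+t)/2}\succ0$ and $U\circ H=V_T$. By the Schur product theorem,
\[
\begin{pmatrix}U&I\\I&U^{-1}\end{pmatrix}\circ\begin{pmatrix}H&H\\H&H\end{pmatrix}
=\begin{pmatrix}V_T&I\\I&U^{-1}\circ H\end{pmatrix}\succeq0 .
\]
Taking a Schur complement gives $V_T^{-1}\preceq U^{-1}\circ H$. Hence
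\[
\tr(V_T^{-1}V_t)\le\tr\big((U^{-1}\circ H)V_t\big)=\tr\big(U^{-1}(V_t\circ H)\big)=|S| .
\]
Average over $t\sim\mu$. The matrix $V_T^{-1}(\Lambda+aK)$ has positive eigenvalues with mean at most $1$, so their product is at most $1$. Thus $\det(\Lambda+aK)\le\det V_T$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
Let $K$ be a mixture supported on the grid. We show that $\OPT_K\le4LF_K(S)$. Equation~\eqref{eq:transfer} with $\epsilon=1/5$ then gives the factor $5L$ for all isotropic kernels. The parameters satisfy
\begin{equation}\label{eq:params}
n\ge2,\qquad 2^m\le n,\qquad \beta m\ge n,\qquad B\rho\,2^{-n-1}\le\frac{\rho}{2(1+\rho)}\le v .
\end{equation}

\emph{Step 1: reduction to single scales.} Write $K=\int_0^1G_{\tau(u)}\,du$, where $\tau$ is a non-increasing quantile function of the mixing measure, with values in the grid. For $0\le b<\beta$ and $1\le k\le m$, put $i=bm+k$ and
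\[
H_{b,k}=2^{-bm}G_{\tau(2^{-i})}.
\]
For $u\le2^{-i}$ we have $\tau(u)\ge\tau(2^{-i})$. Therefore
\[
K\succeq\int_0^{2^{-i}}G_{\tau(u)}\,du=2^{-k}H_{b,k}\circ C,\qquad C=2^i\int_0^{2^{-i}}G_{\tau(u)-\tau(2^{-i})}\,du,
\]
and $C$ is a correlation matrix. Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:below}
s_K\ge2^{-k}s_{H_{b,k}},\qquad F_K\ge2^{-k}F_{H_{b,k}} .
\end{equation}

For the other direction, split the integral for $K$ into the intervals $[2^{-i},2^{-i+1}]$, $1\le i\le\beta m$, and a remainder. The $i$th piece has mass $2^{-i}$, and on it $\tau(u)\le\tau(2^{-i})$. By Lemma~\ref{lem:mixture}, its information gain is at most that of $2^{-k}H_{b,k}$. The remainder has diagonal at most $2^{-n}$, so by \eqref{eq:params} it yields at most $v$ on any set of at most $B$ queries. By \eqref{eq:subadd},
\begin{equation}\label{eq:above}
F_K(O')\le v+\sum_{b,k}F_{2^{-k}H_{b,k}}(O')\qquad\text{whenever }|O'|\le B .
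\end{equation}

\emph{Step 2: assigning optimal queries to sweeps.} List an optimal basis $O$ as in Appendix~\ref{app:exchange}, and let $O_p=\{o_j:pL<j\le(p+1)L\}$ for $p\ge0$. Sweep $p\ge1$ consists of steps $(p-1)L+2,\dots,pL+1$. If $O_p\ne\emptyset$, this sweep is completed, and every member of $O_p$ is feasible at each of its steps.

Put $O'=O\setminus O_0$. We have $F_K(O_0)\le Lv$. Apply \eqref{eq:above} to $O'$, and then apply \eqref{eq:dual} to each term with $\lambda=2^{-k}$:
\begin{equation}\label{eq:master}
\OPT_K\le(L+1)v+\sum_{b,k}F_{H_{b,k}}(S)+\sum_{o\in O'\setminus S}\ \sum_{b,k}h\big(2^{-k}s_{H_{b,k}}(o\mid S)\big).
\end{equation}
By \eqref{eq:below} and \eqref{eq:params}, the first sum is at most $\beta2^{m+1}F_K(S)\le2LF_K(S)$.

\emph{Step 3: one sweep pays for one query.} Fix $p\ge1$, $o\in O_p\setminus S$ and $b$. Put $z_k=s_{H_{b,k}}(o\mid S)\le\rho$. Let $g_{p,b,q}$ be the $K$-gain of the query added at step $(b,q)$ of sweep $p$. We claim that
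\begin{equation}\label{eq:sweep}
\sum_{k=1}^mh(2^{-k}z_k)\le\rho2^{-n-1}+2\sum_{q=1}^ng_{p,b,q}.
\end{equation}
Let $\theta_q=\rho2^{-q}$ and $\delta_i=h(\rho2^{-i+1})-h(\rho2^{-i})\ge0$. Telescoping gives, for each $k$,
\[
h(2^{-k}z_k)\le h(\rho2^{-k-n})+\sum_{1\le q\le n:\ \theta_q\le z_k}\delta_{k+q}.
\]
Summed over $k$, the first terms contribute at most $\rho2^{-n-1}$. In the rest, exchange the order of summation. For a value of $q$ that occurs, let $k_q$ be the least $k$ with $z_k\ge\theta_q$. The total contribution of $q$ is at most
\[
\sum_{k\ge k_q}\delta_{k+q}=h(2\cdot2^{-k_q}\theta_q)\le2h(2^{-k_q}\theta_q).
\]
At step $(b,q)$ of sweep $p$ the query $o$ is feasible. The current set is contained in $S$, so the score of $o$ under $H_{b,k_q}$ is at least $z_{k_q}\ge\theta_q$. By \eqref{eq:threshold}, the query added also has score at least $\theta_q$ under $H_{b,k_q}$. By \eqref{eq:below}, $g_{p,b,q}\ge h(2^{-k_q}\theta_q)$. This proves \eqref{eq:sweep}.

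\emph{Step 4: summation.} Sum \eqref{eq:sweep} over $b$ and $o$. Each sweep is charged by at most $L$ queries, and the gains after the first step total $F_K(S)-v$. Using \eqref{eq:params}, the last sum in \eqref{eq:master} is at most $\beta v+2L(F_K(S)-v)$. Hence
\[
\OPT_K\le4LF_K(S)+(1+\beta-L)v\le4LF_K(S),
\]
because $L=\beta n\ge\beta+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
\emph{The instance.} Let $Q=n^5$, $I=\lfloor n/2\rfloor$ and $J=\lfloor\log B/(2\log Q)\rfloor$. Then $1\le I,J\le n/2$ and $IJ=\Omega(n\log B/\log n)$. For each \emph{type} $(i,j)$, with $0\le i<I$ and $1\le j\le J$, put
\[
w_i=\rho2^{-i},\qquad m_j=Q^j,\qquad r_{ij}=2^{i-nj},\qquad a_{ij}=\frac{m_j}{Bw_i}.
\]
We have $m_j\le\sqrt B$. Since $2^n<4B\rho$ and $\rho\ge1$, we also have $w_i\ge B^{-1/2}$, so $a_{ij}\le1$. For $k=1,\dots,B$, stratum $k$ contains one query of each type, located at $r_{ij}\mathbf e_{1+(k\bmod m_j)}$ and with precision $w_i$. The candidate truths are the isotropic kernels
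\[
K_{ij}=(1-a_{ij})G_0+a_{ij}G_{1/(2r_{ij}^2)}.
\]
On the queries of type $(i',j')$, the kernel $K_{ij}$ equals $(1-g)\ones+gE$. Here $E$ is block diagonal with $m_{j'}$ all-ones blocks, one for each location, and
\[
g=a_{ij}\big(1-e^{-r_{i'j'}^2/r_{ij}^2}\big)\le a_{ij}\min\{1,r_{i'j'}^2/r_{ij}^2\}.
\]

\emph{The optimum.} Select all $B$ queries of type $(i,j)$. Each location then holds at least $\lfloor B/m_j\rfloor\ge B/(2m_j)$ of them. Keeping only the term $gE$ gives
\[
\OPT_{K_{ij}}\ge m_j\,h\big((1-1/e)/2\big)\ge m_j/8 .
\]

\emph{An arbitrary selection.} Let $S\in\mathcal I$ contain $N_{i'j'}$ queries of type $(i',j')$. Note that $\log(1+B\rho)\le n$. By \eqref{eq:subadd}, these queries alone satisfy
\[
2F_{K_{ij}}\le n+\min\{m_{j'}n,\ N_{i'j'}w_{i'}g\}.
\]
Sum over types, using subadditivity over sets, and divide by $m_j$. The leading terms $n$ contribute at most $IJn/Q$. For the types with $j'<j$, the first entry of the minimum contributes at most another $IJn/Q$. For the remaining types we use
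\[
\frac{N_{i'j'}w_{i'}g}{m_j}\le\frac{N_{i'j'}}B\,2^{i-i'}\min\{1,4^{i'-i-n(j'-j)}\}.
\]
The right side is at most $2^{-n}N_{i'j'}/B$ if $j'>j$, and equals $2^{-|i-i'|}N_{i'j}/B$ if $j'=j$. Since $|S|\le B$,
\[
\frac{F_{K_{ij}}(S)}{\OPT_{K_{ij}}}\le4\Big(\frac{2IJn}Q+2^{-n}+\sum_{i'}2^{-|i-i'|}\frac{N_{i'j}}B\Big).
\]

\emph{Averaging.} Sum over $(i,j)$, using $IJ\le n^2/4$, $n^22^{-n}\le9/8$ and $\sum_i2^{-|i-i'|}\le3$:
\[
\sum_{i,j}\frac{F_{K_{ij}}(S)}{\OPT_{K_{ij}}}\le4\Big(\frac18+\frac9{32}+3\Big)<14 .
\]
This holds for every feasible $S$, and hence in expectation under any distribution. Some $K_{ij}$ therefore has expected ratio at most $14/(IJ)=O(\log n/(n\log B))$. The inequality is strict and involves finitely many sets and kernels, so it survives a small perturbation that makes all the embeddings distinct.
\end{proof}

\end{document}
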